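# Lifetime coverage of dynamic prediction intervals for survival times

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic prediction intervals for survival times are validated one landmark at a time, but a patient under follow-up receives a sequence of them, all for the same event. We ask how likely it is that at least one is wrong when each has coverage $1-\alpha$ given the patient's history. We find the exact worst case in three scenarios. With $K$ landmarks, Šidák's bound holds for one-sided intervals but fails for equal-tailed ones, whose smallest simultaneous coverage is $(2-K\alpha)\{2-(K+1)\alpha\}_+/\{2(2-\alpha)\}$. With any number of landmarks, the probability of outliving an upper limit obeys a sharp Kullback–Leibler inequality, governed by the mean log hazard ratio between updated and non-updated predictions. In shared random effects models, we obtain an explicit worst case over all longitudinal markers. For a Cox model with a Gaussian linear predictor of variance $\sigma^2$, it is asymptotic to $(2\sqrt2/3)\,\sigma\alpha\log^{3/2}(1/\alpha)$. Lower limits behave differently: under frequent updating, they miss every event that occurs during monitoring. As an application, we show that conformal upper limits from a consistent working model can be made simultaneously valid at a cost that stays bounded as landmarks are added.

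**Keywords:** dynamic prediction; landmarking; prediction intervals; simultaneous coverage; conformal prediction; maximal inequalities.

## 1 Introduction

Prognosis in chronic disease is revised as new measurements arrive. Landmarking formalizes this practice by predicting the event time of the subjects who are event-free at a given time, using the history collected so far (van Houwelingen, 2007). If the output is a prediction interval (PI), a patient who attends ten visits receives ten PIs for one event. Decisions may rest on any of them, so it is natural to ask how often all ten are right. We call this probability the *lifetime coverage*.

The simplest answer is Bonferroni's inequality, which guarantees $1-K\alpha$ for $K$ intervals of level $1-\alpha$. It is void for ten 90% intervals. It also ignores that the intervals share a target and are built from nested information.

Conformal methods for censored outcomes were first developed for baseline covariates (Candès et al., 2023; Qin et al., 2025). Carvisiglia et al. (2026) extended them to longitudinal covariates, with Penalized Regression Calibration (PRC; Signorelli et al., 2021) as the working model. Wang et al. (2026) proposed a related method that allows history-dependent censoring. Both papers establish coverage among the survivors at one fixed landmark. Mao (2026) treats several life history outcomes jointly, which is a different form of multiplicity.

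Related questions have been studied outside survival analysis. Armitage et al. (1969) quantified the effect of repeated looks in parametric testing. Yang and Zentefis (2024) and Kolotilin and Wolitzky (2024) characterized the possible laws of a posterior quantile after a single signal. Wilkinson and Ferro (2026) characterized calibrated sequences of forecasts for one outcome as measure-valued martingales. To our knowledge, the worst-case simultaneous coverage of the resulting intervals has not been determined. Quantiles are not martingales, so the classical maximal inequalities do not apply to them directly.

In this paper, we determine that worst case. Our first contribution is a set of three sharp bounds, which depend respectively on the number of landmarks, the information in the markers, and the distribution of latent risk. The last two hold for any number of landmarks. Our second contribution is to show that the two endpoints respond very differently to updating. Carvisiglia et al. (2026) found the lower endpoint to be the more reliable one at a single landmark. Over a sequence of landmarks, it is the lower endpoint that fails even under the true model.

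Section 2 sets up the problem, and Section 3 states the bounds. Section 4 applies them to conformal calibration, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Problem setup and data structure

Fix landmarks $\ell_1<\dots<\ell_K$. All probabilities refer to subjects who are event-free at $\ell_1$, so the event time $T$ takes values in $(\ell_1,\infty]$. Let $R_k=\mathbb 1\{T>\ell_k\}$.

The information $\mathcal F_k$ available at $\ell_k$ consists of the baseline covariates, the longitudinal measurements taken up to $T\wedge\ell_k$, and the pair $(T\wedge\ell_k,R_k)$. Thus $\mathcal F_1\subset\dots\subset\mathcal F_K$. Write $P_k$ for the conditional law of $T$ given $\mathcal F_k$, and $S_k(t)=P_k(T>t)$ for the post-landmark survival function.

A dynamic PI is an $\mathcal F_k$-measurable interval $[L_k,U_k]$, contained in $[\ell_k,\infty]$ when $R_k=1$. No prediction is issued when $R_k=0$, which we encode by $[L_k,U_k]=[0,\infty]$. The PIs are *conditionally valid* with tail levels $a_k,b_k\ge0$, where $a_k+b_k<1$, if

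$$
P_k(T<L_k)\le a_k,\qquad P_k(T>U_k)\le b_k,\qquad k=1,\dots,K. \tag{1}
$$

They are *exact* if both inequalities are equalities when $R_k=1$. Exact PIs are obtained by inverting a continuous $S_k$. They are the common target of naive inversion and conformal calibration when the working model is correct.

Independent censoring leaves $P_k$ unchanged and only stops PIs from being issued. Upper bounds on miscoverage therefore remain true under censoring, and we set it aside until Section 4.

### 2.2 Evaluation metrics

The lower, upper and total lifetime miscoverage probabilities are

$$
p_L=\mathrm P\Big(T<\max_kL_k\Big),\qquad p_U=\mathrm P\Big(T>\min_kU_k\Big),\qquad p=\mathrm P\big(T\notin[L_k,U_k]\text{ for some }k\big).
$$

Marginal validity at each landmark cannot replace (1). To see this, let $T>\ell_K$, and let a baseline covariate be uniform on a circle of length one and independent of $T$. Set $U_k=\ell_k$ when the covariate falls in the $k$th of consecutive arcs of length $\alpha$, and $U_k=\infty$ otherwise. Each limit has marginal coverage $1-\alpha$, yet $p_U=\min(K\alpha,1)$.

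On the other hand, (1) need only hold with high probability. If it holds outside an event of probability $\varepsilon$, our upper bounds hold with $\varepsilon$ added. This follows by replacing each offending limit with the trivial one.

### 2.3 Information in the longitudinal markers

Between landmarks, a prediction changes because the subject has survived and because new measurements are read. On $\{R_k=1\}$, let $P_k^-=P_{k-1}(\cdot\mid T>\ell_k)$ be the prediction updated for survival alone. We measure the contribution of the measurements by

$$
\mathcal I=\sum_{k=2}^K\mathcal I_k,\qquad \mathcal I_k=\mathrm E\{R_k\,\mathrm{KL}(P_k\,\|\,P_k^-)\},
$$

where KL is the Kullback–Leibler divergence.

**Proposition 1.** *Suppose that $S_k(t)=\exp\{-\int_{\ell_k}^th_k(u)\,du\}$ on $\{R_k=1\}$. Let $h^{\rm dyn}(t)=h_k(t)$ for $\ell_k<t\le\ell_{k+1}$, with $\ell_{K+1}=\infty$. Then*

$$
\mathcal I=\mathrm E\left[\mathbb 1\{T<\infty\}\log\frac{h^{\rm dyn}(T)}{h_1(T)}\right]. \tag{2}
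$$

Thus $\mathcal I$ is the mean log hazard ratio, at the event time, between the updated prediction and the one made at $\ell_1$. Similar information gains underlie measures of explained randomness for the Cox model (O'Quigley et al., 2005).

## 3 Coverage results

We consider three scenarios. Scenario A fixes the number of landmarks, Scenario B fixes $\mathcal I$, and Scenario C fixes the distribution of latent risk. Throughout, $0<\alpha<1$.

### 3.1 Scenario A: a fixed number of landmarks

Set $w_K=A_K=B_K=1$ and, for $k=K,\dots,1$, define

$$
w_{k-1}=w_k\Big(1-\frac{a_k}{A_k}-\frac{b_k}{B_k}\Big)_+,\quad A_{k-1}=A_k\Big(1-\frac{b_k}{B_k}\Big),\quad B_{k-1}=B_k\Big(1-\frac{a_k}{A_k}\Big). \tag{3}
$$

If some $w_{k-1}$ is zero, stop and set $w_0=0$.

**Theorem 1 (Worst-case coverage with $K$ landmarks).** *Under (1), $1-p\ge w_0$. For every continuous law of $T$ on $(\ell_K,\infty)$, there is a three-valued longitudinal marker whose exact PIs attain equality. In particular:*

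1. *for lower limits alone, or upper limits alone, at tail level $\alpha$, $w_0=(1-\alpha)^K$;*
2. *for equal-tailed PIs, with $a_k=b_k=\alpha/2$,*

$$
w_0=\frac{(2-K\alpha)\{2-(K+1)\alpha\}_+}{2(2-\alpha)}. \tag{4}
$$

For one-sided PIs, the product correction of Šidák (1967) is therefore valid without distributional assumptions. For equal-tailed PIs it is invalid at every $K\ge2$, because (4) is smaller than $(1-\alpha)^K$.

The failure has a simple mechanism. A marker can group many subjects who have already been missed on the left with a few who have not. Those few then form the right tail of their group, and the next PI misses them all. Table 1 shows that nineteen exact 90% intervals can miss every subject at least once.

**Table 1.** Guaranteed lifetime coverage of $K$ conditionally valid 90% PIs.

| $K$ | 2 | 3 | 5 | 10 | 19 |
|---|---|---|---|---|---|
| Bonferroni | 0.800 | 0.700 | 0.500 | 0 | 0 |
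| Equal-tailed, sharp | 0.805 | 0.716 | 0.553 | 0.237 | 0 |
| One-sided, sharp | 0.810 | 0.729 | 0.590 | 0.349 | 0.135 |

### 3.2 Scenario B: a fixed amount of marker information

The guarantees of Scenario A vanish as $K$ grows. However, more frequent visits need not add much information. Let

$$
d(y\,\|\,z)=y\log\frac yz+(1-y)\log\frac{1-y}{1-z},\qquad \kappa_\alpha(I)=\max\{y\in[\alpha,1]:d(y\,\|\,\alpha)\le I\}.
$$

**Theorem 2 (Information bounds).** *Assume (1), and let $s=\mathrm P(T>\ell_K)>0$.*

1. *If $b_k=\alpha$ for all $k$, then $p_U\le\kappa_\alpha(\mathcal I)$.*
2. *If $a_k=\alpha$ for all $k$, then $p_L\le1-s+s\,\kappa_\alpha(\mathcal I/s)$.*
3. *If the lower limits are exact at tail level $\alpha$, and $P_k(T\le\ell_{k+1})<\alpha$ on $\{R_k=1\}$ for all $k<K$, then every event up to $\ell_K$ is missed, and $p_L\ge1-s+s\alpha$.*

*Both upper bounds are sharp. For each $I\ge0$, the supremum of $p_U$ over all $K$, all models with $\mathcal I\le I$, and exact limits is $\kappa_\alpha(I)$. For each fixed $s\in(0,1]$, the corresponding supremum of $p_L$ is $1-s+s\,\kappa_\alpha(I/s)$.*

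Part 1 resembles Fano's inequality, but the usual comparison with an independent copy of $T$ does not give it. Such a copy can exceed $\min_kU_k$ with probability far above $\alpha$.

Table 2 evaluates the bound. For example, suppose that updating raises the predicted hazard at the event time by a geometric mean factor of $e^{0.05}$. Then at most 21% of patients ever outlive a 90% upper limit, however often it is revised.

**Table 2.** Sharp bound on $p_U$ for 90% upper limits and any number of landmarks.

| $\mathcal I$ | 0 | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|---|
| $\kappa_{0.1}(\mathcal I)$ | 0.100 | 0.145 | 0.207 | 0.257 | 0.364 | 0.495 |

In practice, upper limits beyond a follow-up horizon $\tau\ge\ell_K$ are often reported as infinite. We may then replace $T$ by $\infty$ on $\{T>\tau\}$ without changing $p_U$. Part 1 thus holds with $\mathbb 1\{T\le\tau\}$ in (2), and involves no extrapolation.

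Lower limits have no comparable protection. By part 3, once the risk between consecutive visits is below $\alpha$, the last PI issued before an event always starts too late.

### 3.3 Scenario C: a shared random effects model

PRC is motivated by models in which the markers carry information about survival only through subject-specific random effects.

**Assumption 1 (Shared random effects).**

(a) There are $\sigma$-fields $\mathcal Y_1\subset\dots\subset\mathcal Y_K$ such that $\mathcal Y_k$ and $\mathcal F_k$ have the same trace on $\{R_k=1\}$. They describe the covariate history that would be recorded in the absence of the event.

(b) There is a risk rank $V\sim\mathrm{Unif}(0,1)$ such that $T$ is independent of $\mathcal Y_K$ given $V$.

(c) Given $V=v$, $T$ is finite, with survival function $S(t\mid v)=\exp\{-\int_{\ell_1}^th(u\mid v)\,du\}>0$. The hazard $h$ is positive and nondecreasing in $v$.

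In a Cox model, $V$ is the rank of the linear predictor formed from the baseline covariates and the true random effects. The assumption also covers the lognormal model simulated by Carvisiglia et al. (2026).

For $0\le v<1$, define $\xi(v)$ by

$$
\mathrm P\{T>\xi(v)\mid V\ge v\}=\alpha .
$$

This is the upper limit for a subject known only to have risk rank at least $v$.

**Theorem 3 (Worst case over all markers).** *Under Assumption 1 and (1) with $b_k=\alpha$,*

$$
p_U\le p^*(\alpha):=\mathrm P\{T>\xi(V)\}=\int_0^1S\{\xi(v)\mid v\}\,dv .
$$

*For every family $S(\cdot\mid v)$ satisfying (c), $p^*(\alpha)$ is the supremum of $p_U$ over landmark sequences starting at $\ell_1$, markers satisfying (a) and (b), and exact upper limits.*

The least favourable marker rules out the lowest risks gradually. The same pattern of disclosure maximizes the running maximum of a martingale with a given terminal law (Blackwell and Dubins, 1963; Azéma and Yor, 1979). Here its optimality comes from the ordering of the hazards.

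**Theorem 4 (Cox model).** *Let $S(t\mid v)=\exp\{-r(v)H_0(t)\}$ in Assumption 1, and write $r=r(V)$. Then $p^*$ does not depend on $H_0$, and the following hold.*

1. *If $0<r_-\le r\le r_+$, then $p^*(\alpha)\le\alpha\{1+\log(1/\alpha)\log(r_+/r_-)\}$.*
2. *Suppose that $\mathrm E(\log r)_+<\infty$, and that $\log r$ has a density $q$ with $\log q(-y)\sim-cy^\gamma$ as $y\to\infty$, where $c>0$ and $\gamma\ge1$. Then, as $\alpha\to0$,*

$$
p^*(\alpha)\sim\frac{\gamma}{\gamma+1}\,c^{-1/\gamma}\,\alpha\,\log^{1+1/\gamma}(1/\alpha).
$$

A Gaussian linear predictor with variance $\sigma^2$ gives $p^*(\alpha)\sim(2\sqrt2/3)\,\sigma\alpha\log^{3/2}(1/\alpha)$. A gamma frailty with mean one and variance $\theta$ gives $p^*(\alpha)\sim(\theta/2)\,\alpha\log^2(1/\alpha)$. In these models, unlimited updating inflates miscoverage by at most a power of a logarithm.

For a standard exponential frailty, $\mathrm E(e^{-rt}\mid r\ge\rho)=e^{-\rho t}/(1+t)$. On the time scale $H_0$, this gives $p^*=\alpha\{1+\mathrm E\,\xi(V)\}$ and $\mathrm P\{\xi(V)\le t\}=\{\alpha(1+t)\}^{1/t}$ for $t\le1/\alpha-1$. Hence

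$$
p^*(\alpha)=1-\alpha\int_0^{1/\alpha-1}\{\alpha(1+t)\}^{1/t}\,dt,\qquad p^*(0.1)\approx0.34 .
$$

## 4 Application to conformal calibration

The bounds above also control the cost of enforcing lifetime coverage. We combine the survival-probability score and censoring weights of Qin et al. (2025) and Carvisiglia et al. (2026) with the familiar device of calibrating the most extreme score along a trajectory (for example, Cleaveland et al., 2024).

Let $C$ be the censoring time, $G(u)=\mathrm P(C\ge u)$, and $\tau>\ell_K$ a fixed horizon.

> **Algorithm 1: Conformal upper limits with lifetime coverage**
>
> **Inputs:** independent training and calibration samples of subjects at risk at $\ell_1$; level $\alpha$; horizon $\tau$.
>
> **Step 1.** Fit post-landmark survival functions $\widehat S_1,\dots,\widehat S_K$ on the training sample.
>
> **Step 2.** For each calibration subject with $C\ge T\wedge\tau$, compute $Q=\min_{k:\ell_k<T}\widehat S_k(T\wedge\tau)$.
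>
> **Step 3.** Let $\widehat F$ be the empirical distribution function of these scores, with weights proportional to $1/\widehat G(T\wedge\tau)$, where $\widehat G$ is the Kaplan–Meier estimator. Set $\widehat b=\inf\{u:\widehat F(u)>\alpha\}$.
>
> **Output:** at landmark $\ell_k$, the interval $\{t\ge\ell_k:\widehat S_k(t\wedge\tau)\ge\widehat b\}$.

**Theorem 5 (Validity and cost of lifetime calibration).** *Suppose that subjects are iid, that $C$ is independent of $T$ and the covariate history, that neither $T$ nor $C$ has atoms in $[\ell_1,\tau]$, and that $\mathrm P(T\wedge C\ge\tau)>0$. Let the sample sizes tend to infinity with $K$ fixed.*

1. *For any working model, the lifetime miscoverage given the data is at most $\alpha+o_p(1)$.*
2. *Suppose also that, on $\{R_k=1\}$, $S_k$ is continuous and $\widehat S_k(T\wedge\tau)-S_k(T\wedge\tau)\to0$ in probability for a new subject. Then $\widehat b\ge b-o_p(1)$ for every $b\in(0,1)$ with $\kappa_b(\mathcal I)<\alpha$. Under Assumption 1, the same holds for every $b$ with $p^*(b)<\alpha$.*

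Bonferroni inverts the survival functions at level $\alpha/K$. In contrast, the limiting conformal level has a positive lower bound that is free of $K$, provided that $\mathcal I$ stays bounded or that the model is one of those in Theorem 4.

## 5 Conclusions

We determined how often a sequence of individually correct dynamic PIs can contain a wrong one. For a fixed number of landmarks, the answer is the recursion (3). For upper limits, the number of landmarks can be replaced by the information in the markers or by the distribution of latent risk. For lower limits at a fixed level, frequent updating makes a miss certain for every subject whose event occurs during monitoring. This suggests reporting lifetime coverage separately for the two endpoints.

The results have two main limitations. First, Theorems 1–4 concern conditionally valid PIs, which conformal calibration of a misspecified model need not provide. Part 1 of Theorem 5 still applies in that case. Second, the extremal markers are specially constructed, and they act over periods in which few or no events occur. Markers following a particular linear mixed model may give smaller miscoverage.

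Two questions remain open. One is the sharp bound when $K$ and $\mathcal I$ are fixed together. The other is the sharp information bound for two-sided PIs.

## Data availability

No data were used. All numerical values are evaluations of the displayed formulas.

---

# Supplementary Material

## S1 Coverage with a fixed number of landmarks

### Notation

Let $\bar L_k=\max_{j\le k}L_j$ and $\bar U_k=\min_{j\le k}U_j$, with $\bar L_0=0$ and $\bar U_0=\infty$. Let $\mathcal F_0$ be trivial. We track the conditional probabilities of having been missed, just before and just after the $k$th PI is issued:

$$
\tilde x_k=P_k(T<\bar L_{k-1}),\quad x_k=P_k(T<\bar L_k),\qquad \tilde y_k=P_k(T>\bar U_{k-1}),\quad y_k=P_k(T>\bar U_k).
$$

Set $x_0=y_0=0$. The tower property gives

$$
\mathrm E(\tilde x_k\mid\mathcal F_{k-1})=x_{k-1},\qquad \mathrm E(\tilde y_k\mid\mathcal F_{k-1})=y_{k-1}. \tag{S1}
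$$

Because half-lines are nested,

$$
x_k=\tilde x_k\vee P_k(T<L_k)\le\tilde x_k\vee a_k,\qquad y_k=\tilde y_k\vee P_k(T>U_k)\le\tilde y_k\vee b_k. \tag{S2}
$$

For exact PIs, these are equalities on $\{R_k=1\}$. On $\{R_k=0\}$, we have $x_k=\tilde x_k$ and $y_k=\tilde y_k$.

If $\bar L_K\le\bar U_K$, the two kinds of miss are disjoint. Otherwise, at least one must occur. Hence

$$
p_L=\mathrm Ex_K,\qquad p_U=\mathrm Ey_K,\qquad 1-p=\mathrm E(1-x_K-y_K)_+ . \tag{S3}
$$

### Proof of Theorem 1

The argument iterates the convex envelope method of Kamenica and Gentzkow (2011). Whenever $w_k>0$, define

$$
J_k(x,y)=w_k(1-x/A_k-y/B_k)_+,\qquad x,y\ge0 .
$$

This function is convex and nonincreasing in each argument. If $w_{k-1}>0$, then (3) gives $a_k<A_{k-1}\le1$ and $b_k<B_{k-1}\le1$.

*Lower bound.* We may assume $w_0>0$. The function

$$
(x,y)\mapsto w_k\{1-(x\vee a_k)/A_k-(y\vee b_k)/B_k\}
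$$

is concave. It equals $w_{k-1}$ at $(0,0)$ and vanishes at $(A_{k-1},0)$ and $(0,B_{k-1})$. On the triangle with these vertices, it therefore dominates its affine interpolant, which is $J_{k-1}$. Outside the triangle, $J_{k-1}=0$. Thus

$$
J_k(x\vee a_k,y\vee b_k)\ge J_{k-1}(x,y)\qquad\text{for all }x,y\ge0.
$$

By (S2), (S1) and Jensen's inequality,

$$
\mathrm EJ_k(x_k,y_k)\ge\mathrm EJ_{k-1}(\tilde x_k,\tilde y_k)\ge\mathrm EJ_{k-1}(x_{k-1},y_{k-1}).
$$

Iterating and using (S3) gives $1-p\ge J_0(0,0)=w_0$.

*Attainment.* Since $T>\ell_K$, survival to a landmark carries no information. The markers below are finite-valued, so every $P_k$ is continuous and exact PIs exist.

Let $j=1$ if $w_0>0$. Otherwise, let $j$ be the index with $w_j>0=w_{j-1}$. Use no covariates up to and including $\ell_j$. Then $J_j(x_j,y_j)\le J_j(a_j,b_j)=w_0$. It suffices to construct, for each $k>j$, a marker such that

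$$
\mathrm E\{J_k(x_k,y_k)\mid\mathcal F_{k-1}\}=J_{k-1}(x,y),\qquad (x,y):=(x_{k-1},y_{k-1}). \tag{S4}
$$

If $x+y\ge1$, use a constant marker. Both sides of (S4) are then zero.

Otherwise, put $z=x/A_{k-1}+y/B_{k-1}$. Since $x+y\le z\wedge1\le z$, we can choose

$$
\pi_-\in[x,x/A_{k-1}],\qquad\pi_+\in[y,y/B_{k-1}],\qquad\pi_-+\pi_+=z\wedge1 .
$$

Assign the value $-$ when $T<\bar L_{k-1}$ and the value $+$ when $T>\bar U_{k-1}$. Assign the remaining subjects independently at random to $-$, $+$ and $0$, with probabilities proportional to $\pi_--x$, $\pi_+-y$ and $(1-z)_+$. Given $\mathcal F_{k-1}$, the three values then have probabilities $\pi_-$, $\pi_+$ and $(1-z)_+$.

Given the value $-$, we have $x_k\ge x/\pi_-\ge A_{k-1}$ and $y_k\ge b_k$, so $J_k(x_k,y_k)=0$. The same holds given $+$, by symmetry. Given $0$, we have $(x_k,y_k)=(a_k,b_k)$, so $J_k(x_k,y_k)=w_{k-1}$. This proves (S4).

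*Special cases.* If $a_k=0$ and $b_k=\alpha$, then $B_k=1$ and $w_0=(1-\alpha)^K$. Lower limits are symmetric. If $a_k=b_k=\alpha/2$, then $A_{K-i}=B_{K-i}=1-i\alpha/2$ until the recursion stops. When $(K+1)\alpha<2$,

$$
w_0=\prod_{i=0}^{K-1}\frac{1-(i+2)\alpha/2}{1-i\alpha/2},
$$

which telescopes to (4). Otherwise, the recursion reaches zero. Each factor with $i\ge1$ is smaller than $1-\alpha$, which justifies the comparison with Šidák's bound. ∎

## S2 Information bounds

### A one-step inequality

Let $N(y)=y\log y+(1-y)\log(1-y)$. On $\{R_k=1\}$, put $x_k^-=P_k^-(T<\bar L_{k-1})$ and $y_k^-=P_k^-(T>\bar U_{k-1})$. Conditioning on $T>\ell_k$ makes $T$ stochastically larger, so

$$
x_k^-\le x_{k-1},\qquad y_k^-\ge y_{k-1}. \tag{S5}
$$

**Lemma S1.** *Let $g$ be continuous on $[0,1]$, with $g-N$ concave. For $k\ge2$,*

$$
\mathrm E\{R_kg(\tilde y_k)\}\le\mathrm E\{R_kg(y_k^-)\}+\mathcal I_k .
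$$

*The same holds with $x$ in place of $y$.*

*Proof.* On $\{R_k=1\}$, we have $y_k^-=\mathrm E(\tilde y_k\mid\mathcal F_{k-1},R_k)$. Jensen's inequality for $g-N$ gives

$$
\mathrm E[R_k\{g(\tilde y_k)-g(y_k^-)\}]\le\mathrm E[R_k\{N(\tilde y_k)-N(y_k^-)\}]=\mathrm E\{R_k\,d(\tilde y_k\,\|\,y_k^-)\}.
$$

The equality uses $d(y\,\|\,z)=N(y)-N(z)-N'(z)(y-z)$, whose last term has conditional mean zero. If $y_k^-\in\{0,1\}$, then $\tilde y_k=y_k^-$ and there is no contribution.

Finally, $\tilde y_k$ and $y_k^-$ are the probabilities of the same set under $P_k$ and $P_k^-$. The data processing inequality gives $d(\tilde y_k\,\|\,y_k^-)\le\mathrm{KL}(P_k\,\|\,P_k^-)$. The proof for $x$ is identical. ∎

### Proof of Theorem 2

*Part 1.* Suppose that $p_U>\alpha$, and fix $c\in(\alpha,p_U)$. Let $\eta$ be the tangent line to $d(\cdot\,\|\,\alpha)$ at $c$, and define

$$
\phi(y)=\begin{cases}0,&y\le\alpha,\\ d(y\,\|\,\alpha),&\alpha\le y\le c,\\ \eta(y),&y\ge c.\end{cases}
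$$

The function $\phi$ is convex and continuously differentiable, with $\phi''\le N''$ away from $\alpha$ and $c$. Therefore $g=\phi-\eta$ is nonnegative and nonincreasing, and $g-N$ is concave. Put

$$
\Phi_k=\mathrm E\{\eta(y_k)+R_kg(y_k)\}.
$$

On $\{R_k=1\}$, the integrand is $\phi(y_k)$. This equals $\phi(\tilde y_k)$ by (S2), because $\phi$ is constant on $[0,\alpha]$. On $\{R_k=0\}$, we have $y_k=\tilde y_k$. Hence, for $k\ge2$,

$$
\begin{aligned}
\Phi_k&=\mathrm E\{\eta(\tilde y_k)+R_kg(\tilde y_k)\}\\
&\le\mathrm E\{\eta(y_{k-1})+R_kg(y_k^-)\}+\mathcal I_k\\
&\le\Phi_{k-1}+\mathcal I_k .
\end{aligned}
$$

The first inequality uses (S1) and Lemma S1. The second uses (S5), $R_k\le R_{k-1}$, and the sign and monotonicity of $g$.

Since $R_1=1$ and $y_1\le\alpha$, we have $\Phi_1=0$. Consequently,

$$
\mathcal I\ge\Phi_K\ge\eta(p_U)\ge\eta(c)=d(c\,\|\,\alpha).
$$

Letting $c\uparrow p_U$ proves the claim.

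*Part 2.* Take $g(x)=d(x\vee\alpha\,\|\,\alpha)$. This function is nonnegative, nondecreasing and convex, and $g-N$ is concave. By (S2), Lemma S1 and (S5),

$$
\mathrm E\{R_kg(x_k)\}=\mathrm E\{R_kg(\tilde x_k)\}\le\mathrm E\{R_{k-1}g(x_{k-1})\}+\mathcal I_k .
$$

Since $g(x_1)=0$, we obtain $\mathrm E\{R_Kg(x_K)\}\le\mathcal I$. Jensen's inequality then gives $\mathrm E(x_K\mid R_K=1)\le\kappa_\alpha(\mathcal I/s)$. Subjects with $R_K=0$ contribute at most $1-s$ to $p_L$.

*Part 3.* The hypotheses force $L_k>\ell_{k+1}$ on $\{R_k=1\}$, so $L_k$ misses every event in $(\ell_k,\ell_{k+1}]$. In addition, $L_K$ misses a fraction $\alpha$ of the subjects with $R_K=1$.

*Sharpness of part 1.* For $I=0$, take $K=1$. For $I>0$, fix $c\in(\alpha,\kappa_\alpha(I))$ and $\varepsilon\in(0,\alpha)$. Let $T$ be continuous on $(\ell_K,\infty)$. We use rare binary signals, of the kind that also arise in optimal information acquisition (Zhong, 2022).

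At each landmark $k\ge2$, until the first positive result, perform a test that is positive with probability

$$
\varepsilon c/\alpha\quad\text{if }T>\bar U_{k-1},\qquad\qquad\varepsilon(1-c)/(1-\alpha)\quad\text{otherwise}.
$$

If $y_{k-1}=\alpha$, the test is positive with conditional probability $\varepsilon$. A positive result gives $y_k=c$, and this value never changes afterwards. A negative result gives

$$
\tilde y_k=\alpha':=\frac{\alpha-\varepsilon c}{1-\varepsilon}<\alpha,
$$

so $y_k=\alpha$ again. By induction, $p_U=c-(c-\alpha)(1-\varepsilon)^{K-1}$.

Given the past, the test depends on $T$ only through $\mathbb 1\{T>\bar U_{k-1}\}$. Each test therefore carries information $\varepsilon\,d(c\,\|\,\alpha)+(1-\varepsilon)\,d(\alpha'\,\|\,\alpha)$. The expected number of tests is at most $1/\varepsilon$, and $d(\alpha'\,\|\,\alpha)=O(\varepsilon^2)$. Thus, uniformly in $K$,

$$
\mathcal I\le d(c\,\|\,\alpha)+O(\varepsilon),
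$$

which is less than $I$ for small $\varepsilon$. Let $K\to\infty$, and then let $c\uparrow\kappa_\alpha(I)$.

*Sharpness of part 2.* Choose $m\ge2$ with $s^{1/(m-1)}>1-\alpha$. Take a continuous law with $\mathrm P(T>\ell_{k+1}\mid T>\ell_k)=s^{1/(m-1)}$ for $k<m$ and no mass on $(\ell_m,\ell_K]$. Use no covariates up to and including $\ell_m$.

As in part 3, all events up to $\ell_m$ are missed. The survivors have $x_m=\alpha$, by (S2) and (S5). Apply the preceding construction to them, with $\{T<\bar L_{k-1}\}$ in place of $\{T>\bar U_{k-1}\}$ and $I/s$ in place of $I$. Then $\mathcal I\le I$, and $p_L$ approaches $1-s+s\,\kappa_\alpha(I/s)$. ∎

### Proof of Proposition 1

On $\{R_k=1\}$, $P_k$ has density $f_k(t)=h_k(t)^{\mathbb 1\{t<\infty\}}S_k(t)$ with respect to Lebesgue measure plus a point mass at infinity, where $S_k(\infty)$ denotes the limit of $S_k$. Hence

$$
\mathcal I_k=\mathrm E\left[R_k\log\frac{f_k(T)\,S_{k-1}(\ell_k)}{f_{k-1}(T)}\right].
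$$

Log likelihood ratios have integrable negative parts, so we may sum inside the expectation. The sum telescopes to

$$
\mathbb 1\{T<\infty\}\log\frac{h^{\rm dyn}(T)}{h_1(T)}-\int_{\ell_1}^Th^{\rm dyn}(t)\,dt+\int_{\ell_1}^Th_1(t)\,dt .
$$

The first integral has expectation

$$
\sum_k\mathrm E\Big\{R_k\int_{\ell_k}^{\ell_{k+1}}h_k(t)S_k(t)\,dt\Big\}=\mathrm P(T<\infty).
$$

The second has the same expectation, so the two cancel. ∎

## S3 Shared random effects

### Proof of Theorem 3

Write $f=hS$ and $\bar S(t\mid v)=\mathrm P(T>t\mid V\ge v)$. The function $\bar S$ is continuous, strictly decreasing in $t$ and nonincreasing in $v$. Therefore $\xi$ is well defined, continuous and nonincreasing.

*A constraint on the smallest upper limit.* By Assumption 1(a), there is a $\mathcal Y_k$-measurable $U_k'\ge\ell_k$ that equals $U_k$ on $\{R_k=1\}$. The events $\{T>U_k\}$ and $\{T>U_k'\}$ coincide, so $p_U=\mathrm P(T>M)$ with $M=\min_kU_k'$.

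Fix $t$, and let $E_k\in\mathcal Y_k$ be the event that $k$ is the first index with $U_k'\le t$. Since $E_k\cap\{R_k=1\}\in\mathcal F_k$, condition (1) gives

$$
\mathrm P(E_k,T>t)\le\mathrm P(E_k,R_k=1,T>U_k)\le\alpha\,\mathrm P(E_k).
$$

Summing over $k$ yields $\mathrm P(M\le t<T)\le\alpha\,\mathrm P(M\le t)$.

Let $g_t(v)=\mathrm P(M\le t\mid V=v)$. Since $T$ and $M$ are independent given $V$,

$$
\int_0^1g_t(v)\{S(t\mid v)-\alpha\}\,dv\le0, \tag{S6}
$$

and

$$
p_U=\int_{\ell_1}^\infty\!\int_0^1g_t(v)f(t\mid v)\,dv\,dt. \tag{S7}
$$

Formula (S7) gives $p^*$ when $g_t$ is replaced by $g_t^*(v)=\mathbb 1\{\xi(v)\le t\}$. It therefore suffices to prove that $\int g_tf\,dv\le\int g_t^*f\,dv$ for almost every $t$.

*A Neyman–Pearson argument.* Fix $t$ with $\int f(t\mid v)\,dv<\infty$. Let $v_0=\inf\{v:\xi(v)\le t\}$, with $v_0=1$ if the set is empty. For $v<v_0$, we have $S(t\mid v)\ge\bar S(t\mid v)>\alpha$.

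If $v_0=0$, then $g_t^*=1$ and the claim is immediate. If $v_0=1$, then (S6) forces $g_t=0$ almost everywhere. Otherwise, $\xi(v_0)=t$, so $\int g_t^*(S-\alpha)\,dv=0$. In this case, put

$$
\psi(v)=\frac{S(t\mid v)-\alpha}{f(t\mid v)}=\frac{1-\alpha/S(t\mid v)}{h(t\mid v)},\qquad\mu=\inf_{v<v_0}\psi(v)\ge0 .
$$

By Assumption 1(c), $\psi$ is positive on an initial interval and nonincreasing there. Hence $\psi\ge\mu$ below $v_0$ and $\psi\le\mu$ from $v_0$ onwards. It follows that $(g_t^*-g_t)(\mu-\psi)f\ge0$. Integrating and using (S6),

$$
\mu\int(g_t^*-g_t)f\,dv\ge\int(g_t^*-g_t)(S-\alpha)\,dv\ge0 .
$$

This proves the claim if $\mu>0$.

If $\mu=0$, then $S\le\alpha$ on $[v_0,1)$. Its average there is $\alpha$, so $S=\alpha$ almost everywhere on that interval. Now (S6) forces $g_t=0$ almost everywhere below $v_0$. Thus $g_t\le g_t^*$, and the claim follows.

*Sharpness.* Use no baseline covariates. At landmark $k$, record the marker $\mathbb 1\{V\ge v_k\}$, where $v_k=(k-1)/K$. A subject at risk with $V\ge v_k$ receives the exact upper limit $u_k>\ell_k$ that solves

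$$
\bar S(u_k\mid v_k)=\alpha\,\bar S(\ell_k\mid v_k).
$$

Therefore

$$
p_U\ge\sum_{k=1}^K\int_{v_k}^{v_{k+1}}S(u_k\mid v)\,dv .
$$

As $\ell_K\downarrow\ell_1$ with $K$ fixed, $u_k\to\xi(v_k)$. Letting $K\to\infty$ afterwards, the right-hand side tends to $p^*$, by continuity of $\xi$ and dominated convergence. ∎

### Proof of Theorem 4

The event $\{T>\xi(V)\}$ is invariant under strictly increasing transformations of time. We may thus take $\ell_1=0$ and $H_0(t)=t$.

Put $\lambda=\log(1/\alpha)$ and $D_t=\{\xi(V)\le t\}$. Then

$$
p^*=\int_0^\infty\mathrm E(re^{-rt};D_t)\,dt .
$$

The range $t\ge\xi(0)$ contributes $\mathrm P\{T>\xi(0)\}=\alpha$. For $t<\xi(0)$ with $\mathrm P(D_t)>0$, we have $\mathrm E(e^{-rt}\mid D_t)=\alpha$. Jensen's inequality for $u\mapsto-u\log u$ then gives

$$
m(t):=\frac{\mathrm E(rt\,e^{-rt}\mid D_t)}{\alpha\lambda}\le1 .
$$

Setting $m(t)=0$ when $\mathrm P(D_t)=0$, we obtain

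$$
p^*=\alpha+\alpha\lambda\int_0^{\xi(0)}\mathrm P(D_t)\,m(t)\,\frac{dt}t. \tag{S8}
$$

*Part 1.* Here $\lambda/r_+\le\xi\le\lambda/r_-$. The integral in (S8) is therefore at most $\log(r_+/r_-)$.

*Part 2.* Let $\beta=(\lambda/c)^{1/\gamma}$. We show that the integral in (S8) is asymptotic to $\beta\gamma/(\gamma+1)$.

Consider first the range $t\le1$. We have

$$
\alpha=\bar S\{\xi(v)\mid v\}\ge\tfrac12\exp\big[-\xi(v)\,r\{(1+v)/2\}\big],
$$

so $1/\xi(v)\le r\{(1+v)/2\}$ once $\lambda\ge2$. This range thus contributes at most

$$
\mathrm E[\log\{1/\xi(V)\}]_+\le2\,\mathrm E(\log r)_+=o(\beta).
$$

For $t>1$, write $t=e^{u\beta}$ and $Z=rt/\lambda$. Fix $u>0$ and let $\alpha\to0$. Since $\log\lambda=o(\beta)$, the assumption on $q$ gives, for fixed $0\le z<z'<\infty$,

$$
\mathrm P(z\le Z\le z')=\exp[-\{u^\gamma+o(1)\}\lambda].
$$

Consequently, for every fixed $z\ge0$,

$$
\mathrm P(Z\ge z)\to1,\qquad\mathrm E(e^{-\lambda Z};Z\ge z)=\exp[-\{z+u^\gamma+o(1)\}\lambda]. \tag{S9}
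$$

For the lower bound in (S9), restrict to $Z\le z+\varepsilon$ and let $\varepsilon\downarrow0$. For the upper bound, split at $Z=z+u^\gamma$.

Taking $z=0$ gives $\mathrm P(T>t)=\alpha^{u^\gamma+o(1)}$. Hence, eventually, $t<\xi(0)$ if $u<1$ and $t>\xi(0)$ if $u>1$.

Now fix $u<1$, and put $z_0=1-u^\gamma$. The map $z\mapsto\mathrm E(e^{-\lambda Z}\mid Z\ge z)$ is nonincreasing. By (S9), it is eventually above $\alpha$ at each fixed $z<z_0$ and below $\alpha$ at each fixed $z>z_0$. Since $r$ has no atoms, it follows that $D_t=\{Z\ge\zeta\}$ almost surely, with $\zeta\to z_0$. In particular, $\mathrm P(D_t)\to1$.

Moreover,

$$
m(t)=\frac{\mathrm E(Ze^{-\lambda Z};D_t)}{\mathrm E(e^{-\lambda Z};D_t)}\ge\zeta,
$$

and the denominator equals $\alpha\,\mathrm P(D_t)$. For $\varepsilon>0$ and $\lambda\ge2$, splitting at $Z=2$ and using (S9) gives

$$
\mathrm E(Ze^{-\lambda Z};Z\ge z_0+\varepsilon)\le2\,\mathrm E(e^{-\lambda Z};Z\ge z_0+\varepsilon)+2e^{-2\lambda}=o(\alpha).
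$$

Thus $m(t)\le z_0+\varepsilon+o(1)$, and so $m(t)\to1-u^\gamma$.

Finally, $dt/t=\beta\,du$. The integrand is bounded by one, and the range of $u$ is eventually contained in $[0,2]$. By dominated convergence, the range $t>1$ contributes

$$
\beta\left\{\int_0^1(1-u^\gamma)\,du+o(1)\right\}=\beta\left\{\frac\gamma{\gamma+1}+o(1)\right\}.
$$

Substitution in (S8) completes the proof. ∎

## S4 Conformal calibration

### Proof of Theorem 5

We use two standard results.

- For $n$ iid pairs $(W_i,Q_i)$ with $0\le W_i\le w$, the expectation of $\sup_u|n^{-1}\sum_iW_i\mathbb 1\{Q_i\le u\}-\mathrm E(W\mathbb 1\{Q\le u\})|$ is at most a universal constant times $wn^{-1/2}$ (van der Vaart and Wellner, 1996, Section 2.14).
- Under the stated censoring conditions, $\sup_{\ell_1\le u\le\tau}|\widehat G(u)-G(u)|=o_p(1)$ (Fleming and Harrington, 1991, Section 3.4).

Condition on the training sample, and let $F$ be the distribution function of the score $Q$ of a new subject in the absence of censoring. The weight

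$$
W=\frac{\mathbb 1\{C\ge T\wedge\tau\}}{G(T\wedge\tau)}
$$

is at most $1/G(\tau)$. It has conditional mean one given $T$ and the covariate history, so $\mathrm E(W\mathbb 1\{Q\le u\})=F(u)$.

The first result gives uniform convergence with the true weights. By the second, the estimated weights differ from the true ones by $o_p(1)$, uniformly over subjects. Their average tends to one, and hence $\sup_u|\widehat F(u)-F(u)|=o_p(1)$.

*Part 1.* A new subject is missed at some landmark exactly when $Q<\widehat b$. This event has conditional probability

$$
F(\widehat b-)\le\widehat F(\widehat b-)+o_p(1)\le\alpha+o_p(1).
$$

*Part 2.* Let $Q^\circ$ be the score computed from the true functions $S_k$. The limits $U_k=\inf\{t\ge\ell_k:S_k(t)\le b\}$, issued when $R_k=1$, satisfy (1) at tail level $b$. By continuity, $Q^\circ<b$ implies $T>U_k$ for some $k$. Theorem 2 or Theorem 3, as appropriate, therefore gives $\mathrm P(Q^\circ<b)<\alpha$.

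For any $b'<b$,

$$
F(b')\le\mathrm P(Q^\circ<b)+\mathrm P\big(|Q-Q^\circ|\ge b-b'\mid\text{training sample}\big),
$$

and the last term is $o_p(1)$. With probability tending to one, $\widehat F(b')<\alpha$, and so $\widehat b\ge b'$. ∎
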